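# Hidden Markov models with singular information: the slowest rate of estimation with $K$ states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hidden Markov models with $K$ states, at most $K$ output letters and positive transition and emission probabilities, which may be subject to linear constraints. At a locally identifiable point the local minimax rate for estimating these probabilities is $n^{-1/(2\ell)}$ for some $\ell\ge1$. We show that the largest possible $\ell$ is $2^{\Theta(K^2)}$. This order is attained by an identifiable model with binary observations. Almost the same growth occurs without constraints: the model in which every transition and emission probability is free has locally identifiable points with $\ell\ge 2^{cK^2/\log^2K}$.

*Keywords:* hidden Markov models; identifiability; Łojasiewicz exponent; minimax lower bound; singular information; tensor decomposition

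## 1. Introduction and basic results

Likelihood theory for hidden Markov models goes back to Baum and Petrie (1966) and Petrie (1969). Bickel and Ritov (1996) proved local asymptotic normality and constructed efficient estimates, and Bickel, Ritov and Rydén (1998) treated the maximum likelihood estimate itself. The limit laws for these estimates require a non-singular information matrix, a condition studied by Douc (2005). Lemma 1.1 of Bickel and Ritov makes no such requirement. It asserts that smoothness and identifiability give an estimate which is $\sqrt n$-consistent at each fixed parameter value. A pointwise rate may be due to superefficiency, and then it does not describe the size of valid confidence sets. We ask what locally uniform rate identifiability guarantees.

For strongly identifiable mixtures of $K$ members of a one-parameter family, the worst rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn 2018). Ho and Nguyen (2016) relate the rates in some weakly identifiable mixtures to systems of polynomial equations. For hidden Markov models, the usual identifiability and estimation results concern generic parameters or non-singular transition matrices (Allman *et al.* 2009; Hsu *et al.* 2012; Alexandrovich *et al.* 2016). Near degenerate points, Abraham *et al.* (2023) obtain minimax bounds for two states. Pham *et al.* (2026) obtain inverse inequalities for Gaussian emissions, with separation exponents that, under exact specification, are linear in the number of merging states. Mossel and Roch (2006) and Sharan *et al.* (2017) exhibit computational and sampling obstacles as $K$ grows, but these do not concern the power of $n$. We know of no earlier hidden Markov example, parametrized linearly by its probabilities, in which the reciprocal of that power grows faster than a polynomial in $K$.

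We shall see that it can be exponential in $K^2$, and no larger. The rest of this section states the results. Section 2 outlines the argument, states five lemmas and derives the theorems from them. Section 3 proves the lemmas.

The observations $Y_1,\dots,Y_n$ take values in an alphabet of $m$ letters and are generated as follows.

(i) The hidden sequence $X_1,X_2,\dots$ is a stationary Markov chain on $\{1,\dots,K\}$ with transition matrix $A$ and stationary row vector $\pi$.

(ii) Given the chain, the $Y_i$ are independent, and $Y_i=y$ with probability $g(y|X_i)$.

Write $\vartheta=(A,g)$ and $G_y=\operatorname{diag}(g(y|a))_a$, and let $P_\vartheta$ be the law of the observed process. A word $\mathbf y=y_1\cdots y_n$ has probability
$$P_\vartheta(\mathbf y)=\pi G_{y_1}A\cdots G_{y_n}A\mathbf 1 .$$

The *unconstrained model* $\mathcal H_{K,m}$ consists of all $\vartheta$ with positive entries. A *linear model* $\Theta$ is a relatively open subset of the intersection of $\mathcal H_{K,m}$ with an affine subspace, and is assumed to have positive dimension. Thus some probabilities may be known and others tied together. Every linear model satisfies Assumptions 1–5 of Bickel and Ritov. It is *identifiable*, which is their Assumption 6, if $\vartheta\mapsto P_\vartheta$ is one-to-one on $\Theta$. A point $\vartheta_0$ is *locally identifiable* if no other point of some neighbourhood in $\Theta$ has the same law. We always take this neighbourhood $\mathcal N$ to be a compact polytope.

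Put
$$\Delta(\vartheta,\vartheta')=\max_{|\mathbf y|=2K}|P_\vartheta(\mathbf y)-P_{\vartheta'}(\mathbf y)|. \tag{1.1}$$
This vanishes only if $P_\vartheta=P_{\vartheta'}$, a classical fact which also follows from the proof of Lemma 2.2. At a locally identifiable point, the minimum below is therefore a positive semialgebraic function of small $r>0$. Hence
$$\min\{\Delta(\vartheta,\vartheta_0):\vartheta\in\Theta,\ |\vartheta-\vartheta_0|=r\}\sim c\,r^{\ell},\qquad r\downarrow0, \tag{1.2}$$
for some $c>0$ and some rational $\ell\geq 1$. We call $\ell$ the *exponent* of $\vartheta_0$. For the standard facts on semialgebraic functions, see Bochnak *et al.* (1998).

Let $\hat\vartheta_n$ minimize over $\mathcal N$ the largest difference between $P_\vartheta(\mathbf y)$ and the empirical frequency of $\mathbf y$, for $|\mathbf y|=2K$. Positive constants $c,C$ may depend on the model and on $\vartheta_0$, unless they are called absolute.

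**Theorem 1.1.** *There is an absolute constant $C_0$ such that the following holds for every linear model, with $\bar\ell=2^{C_0K(K+m)}$.*

*(a) If $\vartheta_0$ is locally identifiable, its exponent satisfies $\ell\le\bar\ell$. With $\Theta_n=\{\vartheta\in\mathcal N:\Delta(\vartheta,\vartheta_0)\le n^{-1/2}\}$, for all large $n$,*
$$c\,n^{-1/(2\ell)}\le\inf_{\tilde\vartheta_n}\sup_{\vartheta\in\Theta_n}\mathrm E_\vartheta|\tilde\vartheta_n-\vartheta|\le\sup_{\vartheta\in\Theta_n}\mathrm E_\vartheta|\hat\vartheta_n-\vartheta|\le C\,n^{-1/(2\ell)}, \tag{1.3}$$
*where the infimum is over all estimates.*

*(b) If $\Theta$ is identifiable and $\mathcal N\subset\Theta$ is any compact polytope, then*
$$\sup_{\vartheta\in\mathcal N}\mathrm E_\vartheta|\hat\vartheta_n-\vartheta|\le Cn^{-1/(2\bar\ell)}.$$

Our main results show that this very weak guarantee is essentially the best possible.

**Theorem 1.2.** *For every $K\ge40$ there is an identifiable linear model with $K$ states, two letters and known $g$, in which some point has exponent exactly $2^{\lfloor K/20\rfloor^2}$.*

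**Theorem 1.3.** *There are absolute constants $c,C>0$ such that, for every large $K$ and some $m\le C\log K$, the unconstrained model $\mathcal H_{K,m}$ has a locally identifiable point with exponent*
$$\ell\ge 2^{cK^2/\log^2K}. \tag{1.4}$$
*The same bound holds at this point if $g$ is known and $A$ is unconstrained.*

**Corollary 1.1.** *Let $\ell_{\rm lin}(K)$ and $\ell_{\rm free}(K)$ be the suprema of the exponents of locally identifiable points in linear and in unconstrained models, respectively, with $K$ states and at most $K$ letters. As $K\to\infty$,*
$$\log\ell_{\rm lin}(K)\asymp K^2,\qquad \log\ell_{\rm free}(K)=K^{2-o(1)} .$$

### Discussion of assumptions

Some restriction on the parametrization is needed, since replacing a parameter by an odd power of itself produces arbitrary exponents. In a linear model the parameters are the probabilities themselves. If the $X_i$ were observed as well, relative frequencies would estimate them at rate $n^{-1/2}$. The slow rates are thus caused by hiding the chain. Nor are they caused by slow mixing: in Theorem 1.2 all transition probabilities can be taken as close to $1/K$ as we wish.

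If $\ell>1$, then $\Delta=O(t^2)$ along some line $\vartheta_0+th$. By Lemma 2.1 below, all scores in the direction $h$ vanish, so the information at $\vartheta_0$ is singular. Our results therefore measure the cost of dropping non-singularity from Corollary 1.1 of Bickel and Ritov.

The lower bound in (1.3) comes from two parameter values whose laws can be made arbitrarily close in total variation. It follows that a 95% confidence set which is valid throughout $\mathcal N$ has, with probability bounded away from zero under $\vartheta_0$ itself, diameter at least $cn^{-1/(2\ell)}$.

### Extensions

Two questions are left open. We do not know whether the logarithms in (1.4) can be removed. Also, Theorem 1.3 asserts local identifiability only, and we have not excluded distant parameters, other than relabellings, with the same law. Neither reservation applies to Theorem 1.2.

## 2. Proofs of the theorems

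The argument has four parts.

I. Along an analytic arc, $n$ observations carry Kullback–Leibler information at most $Cn\Delta^2$. This reduces the statistical problem to the study of (1.2).

II. Equality of two laws has a certificate of bounded degree in $O(K(K+m))$ variables, and the certificate is stable under small errors. An effective Łojasiewicz inequality then bounds $\ell$.

III. The equations $x_{i+1}=x_i^2$, $x_p^2=0$ are the standard source of an exponent $2^p$; see Kollár (1999). We place $b^2$ such squarings in a single product of matrices of order $O(b)$. The unwanted terms in the product are harmless because of their position in the lexicographic order. This device is related to Strassen's (1987) degeneration of matrix multiplication to quadratically many scalar products. With linear constraints it gives Theorem 1.2.

IV. Without constraints, the ties must be enforced by the law of the observations. We express the model as a tensor decomposition, as in Allman *et al.* (2009). Encoding equations in such decompositions, using terms with private coordinates, is an idea from Håstad (1990), Shitov (2016) and Schaefer and Štefankovič (2018). Those reductions spend at least one term on each scalar unknown. We need to move $b^2$ unknowns with $O(b)$ terms while keeping the decomposition locally unique.

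**Lemma 2.1.** *Let $\vartheta(t)\in\mathcal H_{K,m}$ be analytic near $t=0$, and suppose that $\Delta(\vartheta(t),\vartheta(0))=O(|t|^k)$ for an integer $k$. Then, for small $|t|$ and all $n$, the Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_n)$ is at most $Cnt^{2k}$.*

**Lemma 2.2.** *Let $\mathcal N,\mathcal N'\subset\mathcal H_{K,m}$ be compact polytopes. Suppose that $P_\vartheta=P_{\vartheta'}$ with $\vartheta\in\mathcal N$, $\vartheta'\in\mathcal N'$ implies $\vartheta=\vartheta'$. Then $|\vartheta-\vartheta'|^{\bar\ell}\le C\Delta(\vartheta,\vartheta')$ on $\mathcal N\times\mathcal N'$.*

For III, let $b\ge2$ and $d\in\{2b-1,2b\}$. Let $x=(x_{ij})_{0\le i,j<b}$ be a real matrix, and list its entries in lexicographic order as $x_1,\dots,x_p$, where $p=b^2$. Define a $b\times d$ matrix $L(x)$ and a $d\times b$ matrix $R(x)$ by
$$L(x)_{i,\,i-j}=x_{ij},\qquad R(x)_{i-j,\,j}=x_{ij}.$$
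Here $i-j$ is taken modulo $d$, and all other entries are zero. Let $S(x)$ be the $b\times b$ matrix whose entries, in lexicographic order, are $x_2,\dots,x_p,0$. Put
$$Q(x)=L(x)R(x)-S(x), \tag{2.1}$$
and list its entries in the same order as $Q_1,\dots,Q_p$.

**Lemma 2.3.** *Near $0$, the map $x\mapsto(x_1,Q_1,\dots,Q_{p-1})$ is one-to-one and $|Q(x)|\ge c|x|^{2^p}$. There is an analytic arc with $x(0)=0$, $x_1(t)=t$ and $Q(x(t))=O(t^{2^p})$.*

For IV, consider a decomposition
$$T=\sum_{a=1}^K u_a\otimes v_a\otimes w_a, \tag{2.2}$$
with column vectors $u_a\in\mathbb R^r$, row vectors $v_a\in\mathbb R^r$ and $w_a\in\mathbb R^m$. We call it *admissible* if it has the following properties.

(T1) The $u_a$ span $\mathbb R^r$, and so do the $v_a$. Each of the families $(u_a\otimes w_a)$ and $(v_a\otimes w_a)$ is linearly independent. No two of the $w_a$ are proportional.

(T2) For at least two indices $a$, the vector $u_a$ is outside the span of the other $u$'s, and the same is true of the $v$'s. Given any signs $s_a$, there are a row $\varphi$ and a column $\psi$ with $s_a(\varphi u_a)(v_a\psi)>0$ for all $a$.

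(T3) Every decomposition of $T$ into $K$ terms whose vectors are sufficiently close to those in (2.2) has the same terms $u_a\otimes v_a\otimes w_a$.

A *deformation of order $k$* is an analytic arc $(u_a(t),v_a(t))_a$ through the given vectors, with the $w_a$ fixed, such that the sum (2.2) changes by $O(t^k)$ while some matrix $u_a(t)v_a(t)$ has non-zero derivative at $0$.

**Lemma 2.4.** *For every large $K$ there is an admissible decomposition with $K$ terms and $m\le C\log K$ which has a deformation of order $2^{b^2}$, where $b\ge cK/\log K$. The constants are absolute.*

**Lemma 2.5.** *If an admissible decomposition has a deformation of order $k\ge2$, then $\mathcal H_{K,m}$ has a locally identifiable point whose exponent is at least $k$, even when $g$ is known.*

**Proof of Theorem 1.1.** The chains are uniformly geometrically ergodic on $\mathcal N$, so the empirical frequencies have variance $O(1/n)$. By the triangle inequality,
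$$\sup_{\vartheta\in\mathcal N}\mathrm E_\vartheta\Delta(\hat\vartheta_n,\vartheta)\le Cn^{-1/2}. \tag{a}$$
Lemma 2.2 with $\mathcal N'=\mathcal N$ and Jensen's inequality give part (b).

The same lemma with $\mathcal N'=\{\vartheta_0\}$ gives $\ell\le\bar\ell$. By (1.2) and compactness, $|\vartheta-\vartheta_0|\le C\Delta(\vartheta,\vartheta_0)^{1/\ell}$ on $\mathcal N$. Apply this to $\vartheta\in\Theta_n$ and to $\hat\vartheta_n$, and use (a), to obtain the upper bound in (1.3).

A minimizer in (1.2) can be chosen as a semialgebraic function of $r$. By Puiseux's theorem, a substitution $r=t^q$ turns it into an analytic arc. For $t>0$ this arc has $|\vartheta(t)-\vartheta_0|=t^q$ and $\Delta\asymp t^k$, where $k=q\ell$ is an integer. Take $t^k=\epsilon n^{-1/2}$ with $\epsilon$ small. Then $\vartheta(t)\in\Theta_n$. By Lemma 2.1 and Pinsker's inequality, the two laws of the sample are within $C\epsilon$ in total variation. Le Cam's two-point bound finishes the proof. □

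**Proof of Theorem 1.2.** First let $K=20b$, and take $d=2b-1$. We construct a weighted directed graph whose arcs have labels 0 and 1. Besides a root $o$, it has a node $s$ and three layers of sizes $b$, $d+b$ and $b$. The first and last layers are numbered from 0. The arcs are as follows.

| Arc | Label | Weight |
|---|---|---|
| $o$ to $s$ | 1 | $1$ |
| $s$ to node 0 of the first layer | 0 | $1$ |
| $s$ to node 0 of the first layer | 1 | $x_1$ |
| $i$ to $i+1$ in the first layer | 0 | $1$ |
| first layer to middle layer | 1 | the matrix $(L(x),\,-I)$ |
| middle layer to last layer | 1 | $R(x)$ stacked above $S(x)$ |
| $j$ to $j-1$ in the last layer | 0 | $1$ |
| node 0 of the last layer to $o$ | 1 | $1$ |

The walks from $o$ up to their first return have label words $1\beta0^i110^j1$, where $\beta\in\{0,1\}$ and $0\le i,j<b$. The total weight of such a word is $x_1^\beta Q_{ij}(x)$.

Index the coordinates of $\mathbb R^{10b}$ by pairs $(v,\pm)$, where $v$ is one of the $5b$ nodes other than $o$. The vectors
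$$e_o=(10b)^{-1/2}\mathbf 1,\qquad e_v=2^{-1/2}(\delta_{v,+}-\delta_{v,-})$$
are orthonormal. Let $B_\beta$ be the sum of $\epsilon\cdot(\text{weight})\cdot e_ve_{v'}^{\rm T}$ over the arcs $v\to v'$ with label $\beta$. The hidden states are the pairs $(a,\sigma)$, where $a$ is a coordinate and $\sigma=\pm1$. Set
$$A_x\big((a,\sigma),(a',\sigma')\big)=\tfrac12\big(e_oe_o^{\rm T}+B_0+\sigma'B_1\big)(a,a'). \tag{a}$$
The observation equals $\sigma$ with probability $3/4$ and $-\sigma$ otherwise.

No arc with label 0 meets $o$, so $B_0e_o=0$ and $e_o^{\rm T}B_0=0$. Hence $A_x$ is stochastic, and the stationary law of the component $a$ is uniform. For small $\epsilon$, the entries of $A_x$ are close to $1/K$. The map $x\mapsto A_x$ is affine and one-to-one, so a small open cube about $x=0$ gives a linear model.

For $\beta_1,\dots,\beta_n\in\{0,1\}$,
$$\mathrm E_x\prod_{i=1}^n(2Y_i)^{\beta_i}=e_o^{\rm T}\prod_{i=1}^n\big(B_{\beta_i}+(1-\beta_i)e_oe_o^{\rm T}\big)\,e_o. \tag{b}$$
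Splitting walks at their visits to $o$ shows that (b) is a polynomial in $Q(x)$ and $x_1Q(x)$. Each excursion from $o$ uses at least four labels 1. For the word $1\beta0^i110^j1$, therefore, (b) equals $\epsilon^{i+j+5}x_1^\beta Q_{ij}(x)$. It follows that the law determines $(Q,x_1Q)$, and that $\Delta(x,0)\asymp|Q(x)|$. By Lemma 2.3, the exponent at $0$ is $2^{b^2}$.

Suppose that $x$ and $x'$ give the same law. If $Q(x)=Q(x')=0$, then $x=x'=0$ by Lemma 2.3. Otherwise $x_1Q(x)=x_1'Q(x)$ gives $x_1=x_1'$, and Lemma 2.3 again gives $x=x'$. Thus the model is identifiable.

For general $K$, take $b=\lfloor K/20\rfloor$ and split one state into the required number of identical copies, entered with equal probabilities. This does not change the law of the observations. □

**Proof of Theorem 1.3 and Corollary 1.1.** The theorem follows from Lemmas 2.4 and 2.5. The corollary follows from the three theorems. □

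## 3. Further lemmas and proofs

For two parameters $\vartheta,\vartheta'$, put $N_y=\operatorname{diag}(G_yA,G'_yA')$ and $\xi=(\pi,-\pi')$. With $N_{\mathbf y}=N_{y_1}\cdots N_{y_n}$,
$$P_\vartheta(\mathbf y)-P_{\vartheta'}(\mathbf y)=\xi N_{\mathbf y}\mathbf 1. \tag{3.1}$$
By marginalization, this is $O(\Delta)$ for all words of length at most $2K$.

**Proof of Lemma 2.1.** Use (3.1) with $\vartheta(t)$ and $\vartheta(0)$. Let $\mathcal M$ be the module generated over $\mathbb R[[t]]$ by all the vectors $N_{\mathbf y}\mathbf 1$. It is free of rank at most $2K$, so $\mathcal M/t\mathcal M$ has dimension at most $2K$. In this quotient, the spans of the words of length at most $j$ increase strictly with $j$ until they fill the space. By Nakayama's lemma, the words of length less than $2K$ generate $\mathcal M$. Hence (3.1) vanishes to order $k$ for every word. So does each difference of conditional probabilities
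$$P_{\vartheta(t)}(y|\mathbf y)-P_{\vartheta(0)}(y|\mathbf y). \tag{a}$$

To make this uniform in $\mathbf y$, we continue the filter to complex $t$, as in Han and Marcus (2006). The prediction filter is updated by the maps $z\mapsto zG_yA/(zG_y\mathbf 1)$. At $t=0$ they send the simplex into a compact subset of its interior and strictly contract Hilbert's projective metric. For some $j$, all their $j$-fold compositions therefore have Euclidean Lipschitz constant at most $1/4$ on the simplex.

There are finitely many such compositions. For small $\delta$, they are holomorphic and have Lipschitz constant at most $1/2$ on the complex $\delta$-neighbourhood of the simplex in the hyperplane $z\mathbf 1=1$. For complex $|t|\le t_0$, with $t_0$ small, they change by less than $\delta/2$, and so still map this neighbourhood into itself. We may also assume that the neighbourhood contains $\pi(t)$, and that compositions of fewer than $j$ maps are bounded and holomorphic on it.

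The functions (a) are consequently holomorphic and uniformly bounded on $|t|\le t_0$. By Schwarz's lemma they are at most $C|t|^k$ in modulus, with $C$ independent of $\mathbf y$. For real $t$ the conditional probabilities are bounded away from zero, since $g$ is positive. Each term in the chain rule for the divergence is thus at most $Ct^{2k}$. □

We quote the following effective Łojasiewicz inequality from Basu and Mohammad-Nezhad (2024).

**Lemma 3.1.** *Let $\mathcal S\subset\mathbb R^\nu$ be a compact semialgebraic set. Let $f,h$ be continuous semialgebraic functions on $\mathcal S$ such that $f=0$ implies $h=0$. Suppose that $\mathcal S$ and the graphs of $f$ and $h$ are defined by quantifier-free formulae in polynomials of degree at most $D$, where $D\ge2$. Then $|h|^M\le C|f|$ on $\mathcal S$ for some $M\le(8D)^{2(\nu+7)}$.*

**Proof of Lemma 2.2.** Let $\mathcal S$ consist of all $(\vartheta,\vartheta',\pi,\pi',\Pi)$ such that $\vartheta\in\mathcal N$, $\vartheta'\in\mathcal N'$, the vectors $\pi,\pi'$ are the stationary laws, and $\Pi$ is an orthogonal projection of $\mathbb R^{2K}$. This set is compact. It is defined by polynomials of degree at most 2 in $O(K(K+m))$ variables. Put
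$$f=|(I-\Pi)\mathbf 1|^2+\sum_y|(I-\Pi)N_y\Pi|^2+|\xi\Pi|^2 ,$$
a polynomial of degree at most 8. If $f=0$, the range of $\Pi$ contains every $N_{\mathbf y}\mathbf 1$ and is annihilated by $\xi$. The two laws then agree, so $\vartheta=\vartheta'$. Lemma 3.1 gives
$$|\vartheta-\vartheta'|^{2M}\le Cf,\qquad M\le2^{O(K(K+m))}. \tag{a}$$

Now suppose that $\Delta(\vartheta,\vartheta')\le\epsilon^{2K}$ with $0<\epsilon\le1$. Start with $q_1=\mathbf 1/|\mathbf 1|$. Given orthonormal $q_1,\dots,q_j$, let $\Pi$ project on their span. If some $(I-\Pi)N_yq_i$ has norm greater than $\epsilon$, normalize it and call it $q_{j+1}$. Otherwise stop. At most $2K$ vectors are produced.

By induction, $q_j$ is a combination of the $N_{\mathbf y}\mathbf 1$ with $|\mathbf y|<j$, and the absolute values of its coefficients sum to at most $C\epsilon^{1-j}$. By (3.1), $|\xi q_j|\le C\epsilon$. The final projection therefore has $f\le C\epsilon^2$. Now (a) yields $|\vartheta-\vartheta'|^{2KM}\le C\Delta$. □

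**Proof of Lemma 2.3.** Since $d\ge2b-1$,
$$(LR)_{ij}=\sum_\delta x_{i,j-\delta}\,x_{i+\delta,j},$$
where entries outside the array are zero. The term $\delta=0$ is $x_{ij}^2$. If $\delta>0$, the second factor comes after $x_{ij}$ in lexicographic order. If $\delta<0$, the first factor does.

Let $\mu_s=\max_{i\ge s}|x_i|$, and set $x_{p+1}=\mu_{p+1}=0$. For $\mu_1\le1/(4b)$ we obtain
$$|Q_s-x_s^2+x_{s+1}|\le\tfrac12\mu_{s+1},\qquad 1\le s\le p. \tag{a}$$
Hence $\mu_s^2\le|Q|+2\mu_{s+1}$. Downward induction on $s$ gives $\mu_1\le C|Q|^{2^{-p}}$.

The linear part of $(x_1,Q_1,\dots,Q_{p-1})$ is $(x_1,-x_2,\dots,-x_p)$, so this map has a local analytic inverse. Let $x(t)$ be the preimage of $(t,0,\dots,0)$. Along this arc $\mu_1=O(|t|)$, and (a) gives $\mu_{s+1}\le2\mu_s^2$. Thus $Q_p=x_p^2=O(t^{2^p})$. □

Lemma 2.4 needs two further lemmas. The first writes the ties between $L$, $R$ and $S$ as conservation laws in a network.

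A *network* is a directed graph whose vertices, called *registers*, each have a matrix size. An edge $e:j\to k$ carries an unknown $p_e\times q_e$ matrix $Z_e$. It contributes $E_eZ_eF_e$ to register $j$ and $-E'_eZ_eF'_e$ to register $k$. Here $E_e,E'_e$ are fixed matrices with independent columns, and $F_e,F'_e$ are fixed matrices with independent rows.

Registers 1 and 2 are the *terminals*. They have size $(d+b)\times(d+b)$ and receive additional contributions $M_1$ and $M_2$. A *solution* is a choice of the $Z_e$ for which the contributions to every register sum to zero. The two terminals form a single *location*, denoted by $*$. Every other register is a location by itself. We write $p_j\times q_j$ for the size at location $j$.

**Lemma 3.2.** *For every large $K$ there are $b\ge cK/\log K$, $d\in\{2b-1,2b\}$ and a network with at most $C\log K$ registers and edges, where $c,C$ are absolute, with the following properties.*

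*(i) A solution exists if and only if the upper left $d\times d$ block of $M_2$ is zero and, for some $x$,*
$$M_1=\begin{pmatrix}0&R(x)\\L(x)&S(x)\end{pmatrix}. \tag{3.2}$$
*The solution is then unique.*

*(ii) Each edge joins two different locations, no two edges join the same pair of locations, and no edge points into a terminal.*

*(iii) At each location $j$, the columns of the incident matrices $E_e,E'_e$ span $\mathbb R^{p_j}$, and the rows of the incident matrices $F_e,F'_e$ span $\mathbb R^{q_j}$.*

*(iv) We have $K=d+2\sum_e(p_e+q_e)$ and, summing over locations $j$,*
$$\sum_jp_j+2\sum_eq_e=\sum_jq_j+2\sum_ep_e. \tag{3.3}$$

**Proof of Lemma 3.2.** An edge can carry any submatrix of one register to prescribed rows and columns of another. Two registers joined by two edges, with equations $Z+Z'=0$ and $Z+2Z'+M=0$, absorb an arbitrary input $M$ in exactly one way. Call such a pair a *reservoir*.

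An edge from a reservoir carries an arbitrary $b\times b$ matrix $x$ and delivers $(x,x,x)$ to a register of size $b\times3b$. The three copies leave as follows.

The first copy goes to a $b\times d$ register, with column $j$ placed in column $-j$ modulo $d$. For each $h$ with $0\le h<\log_2b$, two edges then carry the whole contents to a new $b\times d$ register. One carries, unchanged, the rows whose index has binary digit $h$ equal to 0. The other carries the remaining rows and shifts their columns cyclically by $2^h$. At the end, row $i$ has been shifted by $i$, so the result is $L(x)$. It is delivered to the lower left block of terminal 1.

The second copy goes to the first $b$ rows of a $d\times b$ register. Column $j$ is shifted cyclically by $-j$ in the same way. This gives $R(x)$, which is delivered to the upper right block.

The third copy is cut into three pieces: columns $1,\dots,b-1$; column 0 without its top entry; and that top entry. The first two are delivered to the lower right block, where they form $S(x)$. The last goes to a reservoir.

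Choose the signs of the edges at terminal 1 so that its equation is (3.2). Join each block of terminal 2, except the upper left one, to its own reservoir. Since $L(x)$ determines $x$, property (i) holds. Property (iii) is clear from the construction.

Next replace every edge by a new register of size $p_e\times q_e$ and two edges pointing into it, with identity matrices at the new register. This preserves (i) and (iii) and gives (ii). There are now $O(\log b)$ registers and edges, each with dimensions $O(b)$.

It remains to arrange (iv). We add separate components with identity matrices on their edges; their unknowns are forced to vanish. A path of three $p'\times q'$ registers changes the difference between the two sides of (3.3) by $q'-p'$. One such path, with $p'+q'=O(b\log b)$, gives equality. A path of two $p'\times q'$ registers preserves (3.3) and adds $2(p'+q')$ to $d+2\sum_e(p_e+q_e)$. Take $b=\lfloor c'K/\log K\rfloor$ with $c'$ small, and take $d$ of the same parity as $K$. One path of the second kind then brings the total to $K$. □

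We now turn the network into a tensor. Give each location $j$ a space $\mathcal U_j=\mathbb R^{p_j}$ of columns and a space $\mathcal V_j=\mathbb R^{q_j}$ of rows. The first factor of the tensor is $\bigoplus_j\mathcal U_j$ together with some *private* coordinates. The second is $\bigoplus_j\mathcal V_j$, also with private coordinates. The third has a basis vector $\delta_y$ for each register and each edge $y$. The matrix coefficient of $\delta_y$ is called *slice $y$*.

There are three kinds of terms. For an edge $e:j\to k$, let $E_i\in\mathcal U_j$ and $E'_i\in\mathcal U_k$ be the columns of $E_e$ and $E_e'$. Let $F_i\in\mathcal V_j$ and $F'_i\in\mathcal V_k$ be the rows of $F_e$ and $F_e'$. Let $f_1,\dots,f_d$ be the first $d$ unit vectors of $\mathcal U_*$. In the table, $\sigma=\pm1$, and "private" means a new unit vector used by that term alone.

| Terms | $u$ | $v$ | $w$ |
|---|---|---|---|
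| column terms of $e$, $1\le i\le q_e$ | private | $F_i+\sigma F'_i/i$ | $\delta_j+\sigma i\,\delta_e$ |
| row terms of $e$, $1\le i\le p_e$ | $E'_i+\sigma E_i/i$ | private | $\delta_k+\sigma i\,\delta_e$ |
| core terms, $1\le i\le d$ | $f_i$ | $f_i^{\rm T}$ | $\delta_1+i\,\delta_2$ |

Let $T$ be their sum. By Lemma 3.2(iv), there are $K$ terms, and the first two factors have the same dimension $r$.

For nearby terms we remove the freedom of scaling by holding two coordinates equal to 1. One is the coefficient of the first basis vector displayed in $w$. The other is the term's own private coordinate or, for core term $i$, the coordinate $f_i$ of $u$.

Let $\mathcal F$ be the affine family of normalized terms obtained by the following changes.

- For each edge choose a matrix $Z_e$. Add half of column $i$ of $E_eZ_e$ to $u$ in both column terms with index $i$. Subtract half of row $i$ of $Z_eF'_e$ from $v$ in both row terms with index $i$.
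- In core term $i$, allow any normalized $u\in\mathcal U_*$, any $v\in\mathcal V_*$ and any $w=\delta_1+\lambda_i\delta_2$.

The column terms of $e$ then add $E_eZ_eF_e$ to slice $j$ and $E_eZ_eF'_e$ to slice $e$. The row terms add $-E'_eZ_eF'_e$ to slice $k$ and $-E_eZ_eF'_e$ to slice $e$. The two changes in slice $e$ cancel, and the other two are the contributions of $e$ to the network. In particular, on $\mathcal F$ the sum of the terms lies in $T+\mathcal D$, where
$$\mathcal D=\bigoplus_{\text{registers }j}\mathcal U_j\otimes\mathcal V_j\otimes\delta_j$$
and both terminals use the spaces at $*$. The next lemma is the local converse.

**Lemma 3.3.** *If normalized terms are sufficiently close to those in the table and their sum lies in $T+\mathcal D$, then they belong to $\mathcal F$.*

**Proof of Lemma 3.3.** It suffices to show that every first-order variation with
$$\sum_a(\dot u_a\otimes v_a\otimes w_a+u_a\otimes\dot v_a\otimes w_a+u_a\otimes v_a\otimes\dot w_a)\in\mathcal D \tag{a}$$
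is parallel to $\mathcal F$. For then the sum of the terms modulo $\mathcal D$ is constant on $\mathcal F$ and has injective derivative on a complementary subspace. Near the given terms, its change is therefore at least a constant times the distance from $\mathcal F$.

*Step 1: private coordinates.* Let $a$ be a column term of $e:j\to k$. Taking its private coordinate in (a) gives
$$\dot v_a\otimes w_a+v_a\otimes\dot w_a+\sum_{s\ne a}\gamma_s\,v_s\otimes w_s=0, \tag{b}$$
where $\gamma_s$ is that coordinate of $\dot u_s$. We show in turn that all the $\gamma_s$ vanish.

If $s$ is a row term, its private coordinate in (b) shows that $\gamma_sw_s$ is a multiple of $w_a$. Hence $\gamma_s=0$.

Next take slice $e'$ of (b), for an edge $e'\neq e$. It relates a multiple of $v_a$ to the vectors $v_s$ of the column terms of $e'$, which are independent. The vector $v_a$ has non-zero components at both locations of $e$. By Lemma 3.2(ii), one of these is not a location of $e'$. Hence these $\gamma_s$ vanish.

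Now take a terminal slice other than $j$. Since $v_a\notin\mathcal V_*$, the $\gamma_s$ of the core terms vanish.

Only the column terms of $e$ remain. Write $w_s=\delta_j+\mu_s\delta_e$ for them; the $\mu_s$ are distinct. By normalization $\dot w_a(j)=0$, so slice $j$ gives $\dot v_a=-\sum_{s\neq a}\gamma_sv_s$. Slice $e$ then gives
$$\dot w_a(e)v_a+\sum_{s\ne a}\gamma_s(\mu_s-\mu_a)v_s=0 .$$
Thus all $\gamma_s$ vanish, and it follows that $\dot v_a=0$ and $\dot w_a=0$.

The same argument, with the first two factors interchanged and slice $k$ in place of slice $j$, applies to row terms. We conclude that no variation has a private component, that only $u$ varies in a column term, and that only $v$ varies in a row term.

*Step 2: each edge affects only its own locations.* Fix $e:j\to k$. Let $z_i$ and $z'_i$ be the sum and the difference of $\dot u$ over its two column terms with index $i$. Define rows $\zeta_i,\zeta'_i$ similarly from $\dot v$ in its row terms. The contributions of $e$ to slices $j$ and $k$ of (a) are, respectively,
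$$\sum_i(z_iF_i+z'_iF'_i/i)\qquad\text{and}\qquad\sum_i(E'_i\zeta_i+E_i\zeta'_i/i). \tag{c}$$
To a slice $y$ other than a terminal, the core contributes only $D_y=\sum_i\dot w_i(y)f_if_i^{\rm T}$, which lies in block $(*,*)$. Slice $e$ of (a) reads
$$\sum_i(iz'_iF_i+z_iF'_i)+\sum_i(iE'_i\zeta'_i+E_i\zeta_i)+D_e=0. \tag{d}$$
Restrict (d) to the rows outside the locations of $e$ and the columns inside them. The second sum and $D_e$ disappear, so $z_i,z'_i\in\mathcal U_j\oplus\mathcal U_k$. Similarly $\zeta_i,\zeta'_i\in\mathcal V_j\oplus\mathcal V_k$. Hence both matrices in (c) involve only the locations of $e$.

A location other than $*$ is adjacent to at most one terminal. In the slice of a terminal not adjacent to it, its rows and columns receive contributions only from the core. It follows that every core term has $\dot u\in\mathcal U_*$ and $\dot v\in\mathcal V_*$.

*Step 3: each edge carries one matrix.* In slice $j$, only $e$ contributes to the rows or columns at location $k$. These must vanish, so (c) gives $z'_i=0$ and $z_i\in\mathcal U_j$. In slice $k$, only $e$ contributes to block $(k,j)$, so $\zeta_i\in\mathcal V_k$. The rows of (d) at location $k$ now give $\zeta'_i=0$.

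The remaining sums in (d) lie in block $(j,k)$, which differs from $(*,*)$. Therefore $D_e=0$ and
$$\sum_iz_iF'_i=-\sum_iE_i\zeta_i .$$
This matrix has its columns in the span of the $E_i$ and its rows in the span of the $F'_i$. It therefore equals $E_eZ_eF'_e$ for some $Z_e$. Thus $z_i$ is column $i$ of $E_eZ_e$, and $-\zeta_i$ is row $i$ of $Z_eF_e'$.

Finally, block $(*,*)$ of the slice of a non-terminal register $y$ now contains only $D_y$. Hence $D_y=0$, and the variation is parallel to $\mathcal F$. □

**Proof of Lemma 2.4.** We check the properties of the decomposition in the table. The spanning statements in (T1) follow from Lemma 3.2(iii), and the $w_a$ are visibly not proportional. In a linear relation among the $v_a\otimes w_a$, the private coordinates eliminate the row terms. The edge slices then eliminate the column terms, and slice 1 eliminates the core. The argument for the $u_a\otimes w_a$ is the same.

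The private coordinates give the first part of (T2). For the second, choose the non-private coordinates of $\psi$ so that $v_a\psi\ne0$ for all column and core terms. Choose those of $\varphi$ to give the required signs for the core terms, and so that $\varphi u_a\ne0$ for all row terms. Each remaining sign is fixed by a private coordinate.

For (T3), Lemma 3.3 puts any nearby normalized decomposition of $T$ in $\mathcal F$. Collect its core vectors $u$ as the columns of $\binom{H}{B}$ and its core vectors $v$ as the rows of $(H',B')$, where $H$ and $H'$ are $d\times d$. Write $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Lambda_0=\operatorname{diag}(1,\dots,d)$. The terms sum to $T$ exactly when the $Z_e$ solve the network with
$$M_1=\begin{pmatrix}HH'-I&HB'\\BH'&BB'\end{pmatrix},\qquad M_2=\begin{pmatrix}H\Lambda H'-\Lambda_0&H\Lambda B'\\B\Lambda H'&B\Lambda B'\end{pmatrix}. \tag{a}$$
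By Lemma 3.2(i), $H'=H^{-1}$ and $H\Lambda H^{-1}=\Lambda_0$. Since $\Lambda$ is close to $\Lambda_0$, the two are equal. Thus $H$ is diagonal, and the normalization gives $H=H'=I$.

Now (3.2) says that $B=L(x)$, $B'=R(x)$ and $Q(x)=0$ for some $x$. This $x$ is small because $B$ is, so $x=0$ by Lemma 2.3. Then $M_1=M_2=0$, and every $Z_e$ is zero by uniqueness. This proves (T3).

For the deformation, use the arc of Lemma 2.3 and set
$$H=H'=I,\quad \Lambda=\Lambda_0,\quad B=L(x(t)),\quad B'=R(x(t)).$$
Let the $Z_e$ solve the network with $M_2$ as in (a) and $M_1$ as in (3.2). They depend linearly on $(M_1,M_2)$, so they are analytic in $t$. The $w_a$ are fixed. The sum of the terms differs from $T$ only by $Q(x(t))=O(t^{2^{b^2}})$, in one block of slice 1. Since $L(x(t))$ has an entry equal to $t$, some core matrix $u_av_a$ has non-zero derivative. □

**Proof of Lemma 2.5.** *Step 1: a positive model.* Choose a linear functional $\chi$ which vanishes on no $w_a$, and rescale the vectors within each term so that $\chi(w_a)=1$. Choose a basis $\chi_1,\dots,\chi_m$ of the dual space with sum $\chi$ and with each $\chi_y$ close to $\chi/m$. Then $g(y|a)=\chi_y(w_a)$ defines positive emission probabilities. In this basis the slices of the tensor are
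$$T_y=\sum_ag(y|a)u_av_a,\qquad\text{and we put}\quad T_\bullet=\sum_yT_y .$$
By (T2), after replacing some pairs $(u_a,v_a)$ by $(-u_a,-v_a)$, there are $\varphi,\psi$ with $\varphi u_a>0$ and $v_a\psi>0$ for all $a$.

Let $\mathcal C$ be the open convex cone of $r\times r$ matrices $J$ for which the $K\times K$ matrix $(v_aJu_{a'})$ is positive. It contains $\psi\varphi$. For $J\in\mathcal C$, the Perron root $\kappa$ of this positive matrix is also a simple eigenvalue of $T_\bullet J$. Let $\lambda,\rho$ be corresponding left and right eigenvectors of $T_\bullet J$, with $\lambda\rho=1$ and $h_a=v_aJ\rho>0$. Then
$$A(a,a')=\frac{v_aJu_{a'}\,h_{a'}}{\kappa h_a} \tag{a}$$
is a positive stochastic matrix with stationary law $\pi_a=(\lambda u_a)h_a/\kappa$. Put $W_y=T_yJ/\kappa$ and $W_{\mathbf y}=W_{y_1}\cdots W_{y_n}$. Multiplying along paths gives
$$P(\mathbf y)=\lambda W_{\mathbf y}\rho,\qquad P(\mathbf y,[a],\mathbf y')=\kappa^{-1}\lambda W_{\mathbf y}\,u_av_aJ\,W_{\mathbf y'}\rho . \tag{b}$$
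The second expression is the probability that the words $\mathbf y$ and $\mathbf y'$ are observed with one time point between them, at which the hidden state is $a$.

*Step 2: the choice of $J$.* We claim that there is an invertible $J\in\mathcal C$ for which
$$\text{each of the families }(W_{\mathbf y}\rho)_{\mathbf y}\text{ and }(\lambda W_{\mathbf y})_{\mathbf y}\text{ spans }\mathbb R^r. \tag{c}$$

Put $\rho_0=T_\bullet\psi$ and $\psi_0=\psi$. Given $\psi_0,\dots,\psi_{j-1}$, let $\mathcal R_j$ be the span of the $T_y\psi_i$ with $i<j$. We have $\dim\mathcal R_1\ge2$. Indeed, by (T2) there are functionals isolating two of the $u_a$, and the corresponding $g(\cdot|a)$ are not proportional.

By (T1), the ranges of the $T_y$ together span $\mathbb R^r$. We can therefore choose the $\psi_j$ successively so that $\dim\mathcal R_j\ge\min(j+1,r)$. Extend $\rho_0$ to a basis $\rho_0,\dots,\rho_{r-1}$ with $\rho_j\in\mathcal R_j$ for $j\geq 1$, and define $J\rho_j=\psi_j$. By induction, any subspace which contains $\rho_0$ and is invariant under all $T_yJ$ contains every $\rho_j$.

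Thus $\rho_0$ and its images under products of the $T_yJ$ span $\mathbb R^r$ for one point of the affine space $\{J:J\rho_0=\psi\}$. They therefore do so outside a proper algebraic subset of that space. The space meets $\mathcal C$, at $\psi\varphi/(\varphi\rho_0)$ for example. On the intersection, $T_\bullet J\rho_0=\rho_0$ and $v_aJ\rho_0>0$, so we may take $\rho=\rho_0$.

The first spanning property in (c) hence holds somewhere in $\mathcal C$. Since $\rho$ can be chosen analytic in $J$, it holds on a dense open subset of $\mathcal C$. The transposed argument gives the second property on a dense open set of invertible $J\in\mathcal C$. This proves the claim.

Fix such a $J$, scaled so that $\kappa=1$, and let $\vartheta_0=(A,g)$.

*Step 3: local identifiability.* Rescale $u_a$ and $v_a$ by reciprocal factors so that $h_a=1$. Let $U$ have columns $u_a$, and let $V$ have rows $v_aJ$. Both have rank $r$, and
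$$A=VU,\qquad W_y=UG_yV,\qquad V\rho=\mathbf 1,\qquad\lambda U=\pi .$$
The columns $G_{y_1}A\cdots AG_{y_n}\mathbf 1$ equal $G_{y_1}VW_{y_2\cdots y_n}\rho$. They span $\mathbb R^K$, by (c) and the independence of the $v_a\otimes w_a$. Likewise the rows $\pi G_{y_1}A\cdots AG_{y_n}$ span $\mathbb R^K$. Choose $K$ of the columns forming an invertible matrix $\Phi$, and $K$ of the rows forming an invertible matrix $\Psi$.

Let $\vartheta'=(A',g')$ be close to $\vartheta_0$ and have the same law. Form $\Phi',\Psi'$ from the same words; they too are invertible. The entries of $\Psi A\Phi$ and $\Psi AG_yA\Phi$ are probabilities of words, so
$$\Psi'A'\Phi'=\Psi A\Phi,\qquad\Psi'A'G'_yA'\Phi'=\Psi AG_yA\Phi .$$
Put $V'=\Psi'^{-1}\Psi V$ and $U'=U\Phi\Phi'^{-1}$. These have rank $r$ and are close to $V$ and $U$. The first identity gives $A'=V'U'$, and the second then gives $U'G'_yV'=W_y$.

After multiplication by $J^{-1}$, this is a nearby decomposition of the original tensor. By (T3) it has the same terms. Since emission probabilities sum to 1, we obtain $g'=g$ and $A'=D^{-1}AD$ for a diagonal matrix $D$. As $A'\mathbf 1=\mathbf 1$, the vector $D\mathbf 1$ is fixed by the positive stochastic matrix $A$. It is therefore constant, and $A'=A$.

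*Step 4: the slow arc.* Apply (a) along the deformation, keeping $J$ and $g$ fixed. This gives an analytic arc $A(t)$ of positive stochastic matrices. The slices $T_y$ change by $O(t^k)$. So do $\kappa$ and, with an analytic normalization, $\lambda$ and $\rho$. By the first formula in (b),
$$\Delta\big((A(t),g),\vartheta_0\big)=O(|t|^k).$$

Suppose that $A(t)$ had zero derivative at $0$. Then so would all the probabilities in the second formula in (b). Since $k\ge2$ and $J$ is invertible, (c) would force every $u_a(t)v_a(t)$ to have zero derivative. This contradicts the definition of a deformation. Hence $|A(t)-A(0)|\ge c|t|$, and the exponent is at least $k$, whether or not $g$ is known. □
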